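# Proportional covariation in arbitrary multi-way sensitivity analyses: exact optimality criteria and a sharp guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When some probabilities of a graphical model are varied, the others in the same conditional distribution are usually rescaled proportionally. Leonelli, Görgen and Smith proved that in multilinear models this minimizes the Chan–Darwiche (CD) distance and every $\phi$-divergence, provided that no atomic probability contains two of the parameters involved. We remove this restriction. For every multilinear model and every set of varied parameters, we give a necessary and sufficient combinatorial condition for CD optimality. A second condition is necessary and sufficient for each individual $\phi$-divergence, apart from multiples of the reverse Kullback–Leibler divergence, which are always minimized. For every monomial model, multilinear or not, we prove that proportional covariation comes within a factor $2d-1$ of the smallest CD distance, where $d$ is the degree of the model in the parameters involved. For each $d$, no scheme that treats conditional distributions separately has a smaller factor. The CD theorem of Leonelli, Görgen and Smith is the case $d=1$.

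**Keywords:** Bayesian networks, CD distance, Covariation, Monomial models, Sensitivity analysis, $\phi$-divergences.

## 1. Introduction

The probabilities of a Bayesian network (BN) are estimated or elicited, and a *sensitivity analysis* studies what happens when they are changed. Changing one entry of a conditional probability table (CPT) forces other entries of its row to change too. The standard choice is *proportional covariation* [6, 10], which preserves their ratios. It is also used when several CPTs are tuned together [11]. Its usual justification is that it disturbs the joint distribution as little as possible.

This justification has been established only for special sets of parameters. Chan and Darwiche [3] proved it for one parameter and the distance that bears their name. They also showed that this distance is additive over CPTs with disjoint families [2, 3]. Renooij [10] studied changes within one CPT. Leonelli, Görgen and Smith [8] proved optimality for the CD distance and all $\phi$-divergences in *single full CPT analyses* of multilinear models, and left generic multi-way analyses open.

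Two later papers are closest to this one. Leonelli and Riccomagno [9] proved optimality under the Kullback–Leibler (KL) divergence for several families of multi-way analyses. They showed that it can fail for others, and identified a subfamily of competing distributions within which it still holds. Leonelli [7] extended the CD theorem to one-way analyses of non-multilinear models in which the varied distribution occurs at most once in each atom.

Here the set of varied parameters is arbitrary, and we obtain three kinds of results.

- **Exact criteria.** For multilinear models we characterize the analyses in which proportional covariation is optimal, both for the CD distance (Theorem 1) and for each $\phi$-divergence (Theorem 2). In a BN the first criterion concerns the edges of the graph and the second its directed paths (Corollary 1).
- **A sharp guarantee for all analyses.** In any monomial model, proportional covariation minimizes the CD distance up to a factor $2d-1$ (Theorem 4). In BNs the factor can also be bounded through the graph (Theorem 3). No local covariation scheme improves either bound (Theorem 5).
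- **Non-multilinear models.** We characterize optimality for the KL divergence and for each power divergence (Theorem 6).

Section 2 introduces the models, and Section 3 covariation and divergences. Section 4 treats multilinear models and Section 5 general monomial models. Section 6 is a discussion.

## 2. Monomial and multilinear models

### 2.1 Monomial models and interpolating polynomials

Write $[k]=\{1,\dots,k\}$ and partition $[k]$ into *blocks* $S_1,\dots,S_n$. Let $\Theta$ be the set of strictly positive vectors $\theta\in\mathbb R^k$ whose entries sum to one on each block. For $A\subseteq[k]$ put $\theta(A)=\sum_{s\in A}\theta_s$.

**Definition 1.** A *monomial model* consists of a finite set $\mathbb Y$ of atoms and exponents $\alpha_y\in\mathbb N_0^k$, $y\in\mathbb Y$, such that the *interpolating polynomial* $c(\theta)=\sum_y\theta^{\alpha_y}$ equals one on $\Theta$. Its atomic probabilities are $p_\theta(y)=\theta^{\alpha_y}$.

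This is the setting of [7, 8, 9]. It includes BNs, context-specific BNs, staged trees and dynamic BNs with a finite horizon. By continuity, $p_\theta$ is also a probability distribution on the boundary of $\Theta$, with $0^0=1$.

Put $N_j(y)=\sum_{s\in S_j}\alpha_{y,s}$. We say that $y$ *uses* the entry $s$ if $\alpha_{y,s}>0$, and uses the block $j$ if $N_j(y)>0$. Expectation under $p_\theta$ is denoted by $E_\theta$. The following is a form of Wald's identity.

**Lemma 1.** *For $\theta\in\Theta$ and $s\in S_j$ we have $E_\theta\,\alpha_{y,s}=\theta_sE_\theta N_j$.*

*Proof.* Since $c$ is constant on $\Theta$, the derivatives $\partial c/\partial\theta_s$, $s\in S_j$, have a common value at $\theta$. Moreover $E_\theta\,\alpha_{y,s}=\theta_s\,\partial c/\partial\theta_s$. Summing over $S_j$ shows that the common value is $E_\theta N_j$. ∎

### 2.2 Multilinear models

A model is *multilinear* if all exponents are zero or one. Let $\Omega=S_1\times\dots\times S_n$. An element $\omega\in\Omega$ selects one entry of each block. The next lemma says that the atoms of a multilinear model partition $\Omega$ into subcubes.

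**Lemma 2.** *In a multilinear model, each atom uses at most one entry of each block. For each $\omega\in\Omega$, exactly one atom $y(\omega)$ uses only entries selected by $\omega$. If the $\omega_j$ are drawn independently from the distributions $\theta_{S_j}$, then $y(\omega)$ has law $p_\theta$.*

*Proof.* Suppose that an atom uses distinct entries $s,t$ of one block. Then $c(\theta+\delta(e_s-e_t))$, where $e_s,e_t$ are unit vectors, has a negative coefficient of $\delta^2$. This contradicts the constancy of $c$ on $\Theta$.

The second claim is the identity $c=1$ at the vertex of $\overline\Theta$ given by $\omega$. Finally, $y(\omega)=y$ exactly when $\omega$ selects all entries used by $y$, which has probability $\theta^{\alpha_y}$. ∎

In particular:

$$\text{if } y(\omega) \text{ does not use block } j, \text{ then changing } \omega_j \text{ does not change } y(\omega).\tag{1}$$

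In a BN the blocks are the rows of the CPTs, and the atoms are all joint configurations. Each configuration uses one entry of one row of each CPT. We assume that every variable has at least two states.

## 3. Covariation and divergence measures

### 3.1 Multi-way analyses

**Definition 2.** An *analysis* is a nonempty set $V\subset[k]$ of *varied* entries that contains no whole block. Put $V_j=V\cap S_j$. Block $j$ is *active* if $V_j\neq\emptyset$, and $J$ denotes the set of active blocks. For $j\in J$, the entries of $F_j=S_j\setminus V$ are *free*. The *order* of the analysis is

$$d=\max_{y\in\mathbb Y}\sum_{j\in J}N_j(y).$$

We assume $d\ge1$. The single full CPT analyses of [8] have order one.

**Definition 3.** An *instance* of $V$ consists of $\theta\in\Theta$ and positive target values $\tau=(\tau_v)_{v\in V}$ with $\tau(V_j)<1$ for $j\in J$. A *completion* is a vector $\tilde\theta\in\Theta$ that equals $\tau$ on $V$ and equals $\theta$ on the inactive blocks. The *proportional* completion $\theta^*$ is given by

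$$\theta^*_f=\frac{1-\tau(V_j)}{1-\theta(V_j)}\,\theta_f,\qquad f\in F_j,\ j\in J.$$

We abbreviate $p_\theta,p_{\tilde\theta},p_{\theta^*}$ to $p,\tilde p,p^*$. The numbers $w_f=\theta_f/\theta(F_j)$, $f\in F_j$, are the *shares* of $\theta$. A completion is determined by its shares, and $\theta^*$ is the completion with the same shares as $\theta$.

### 3.2 Divergences

The CD distance [3] and the $\phi$-divergences [1, 4] are

$$\mathcal D_{\rm CD}(\tilde p,p)=\log\max_y\frac{\tilde p(y)}{p(y)}-\log\min_y\frac{\tilde p(y)}{p(y)},\qquad 
\mathcal D_\phi(\tilde p,p)=\sum_yp(y)\,\phi\!\left(\frac{\tilde p(y)}{p(y)}\right),$$

where $\phi:(0,\infty)\to\mathbb R$ is convex and $\phi(1)=0$. The KL divergence has $\phi(z)=z\log z$, and the reverse KL divergence has $\phi(z)=-\log z$. We call $\phi$ *logarithmic* if $\phi(z)=\beta(z-1)-\gamma\log z$ with $\beta\in\mathbb R$ and $\gamma\ge0$. In that case $\mathcal D_\phi$ is $\gamma$ times the reverse KL divergence.

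**Definition 4.** Proportional covariation is *$\mathcal D$-optimal* for $V$ if $\mathcal D(p^*,p)\le\mathcal D(\tilde p,p)$ for every instance of $V$ and every completion.

Given a completion, put $x_s=\log(\tilde\theta_s/\theta_s)$ and $x(y)=\sum_s\alpha_{y,s}x_s$. Define $x^*$ from $\theta^*$ in the same way. Then

$$\mathcal D_{\rm CD}(\tilde p,p)=\max_yx(y)-\min_yx(y).$$

The vectors $x$ and $x^*$ vanish on inactive blocks and agree on $V$. For $j\in J$ and $f\in F_j$,

$$\min_{S_j}x\le0\le\max_{S_j}x,\qquad \min_{F_j}x\le x^*_f\le\max_{F_j}x.\tag{2}$$

Indeed, the $\theta$-weighted average of $e^{x_s}$ is $1$ over $S_j$, and is $e^{x_f^*}$ over $F_j$. For the same reason, Jensen's inequality gives

$$\sum_{s\in S_j}\theta_s\,\phi(\theta^*_s/\theta_s)\le\sum_{s\in S_j}\theta_s\,\phi(\tilde\theta_s/\theta_s).\tag{3}$$

**Example 1.** Consider the BN $Y_1\to Y_2$, with $Y_1\in\{0,1,2\}$ and $Y_2$ binary. Let $Y_1$ have law $(\frac12,\frac14,\frac14)$, and vary its first entry to $\frac14$. Also vary the row of $Y_2$ given $Y_1=1$ from $(\frac12,\frac12)$ to $(\frac34,\frac14)$.

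Under proportional covariation the atomic ratios are $\frac12,\frac94,\frac34,\frac32$, so the CD distance is $\log\frac92$. If the law of $Y_1$ is instead completed to $(\frac14,\frac3{10},\frac9{20})$, the ratios are $\frac12,\frac95,\frac35,\frac95$. The distance drops to $\log\frac{18}5$. Thus CD optimality can fail with two varied parameters.

### 3.3 Two sufficient conditions

For BNs, the first condition is a direct consequence of the chain rule for the KL divergence.

**Proposition 1.** *If $\phi$ is logarithmic, proportional covariation is $\mathcal D_\phi$-optimal for every analysis of every monomial model.*

*Proof.* By Lemma 1,

$$\sum_yp(y)\log\frac{p(y)}{\tilde p(y)}=\sum_{j\in J}(E_\theta N_j)\sum_{s\in S_j}\theta_s\log\frac{\theta_s}{\tilde\theta_s}.$$

The weights $E_\theta N_j$ do not depend on the completion, so (3) applies to each term. ∎

The second is the data-processing argument familiar from Jeffrey's rule [3, 5]. Define the statistic

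$$T(y)=\Big((\alpha_{y,v})_{v\in V},\ \big(\textstyle\sum_{f\in F_j}\alpha_{y,f}\big)_{j\in J}\Big).$$

**Lemma 3.** *Suppose that changing only the shares of $\theta$ never changes the law of $T$ under $p_\theta$. Then proportional covariation is optimal for the CD distance and for every $\phi$-divergence.*

*Proof.* The ratio $p^*/p$ is a function of $T$, and $T$ has the same law under $\tilde p$ and $p^*$. Hence $p^*/p=E_\theta[\tilde p/p\mid T]$. A conditional expectation lies between the minimum and the maximum, which gives the CD claim. Jensen's inequality gives the other claim. ∎

## 4. Multi-way analyses in multilinear models

Write $\omega=(\xi,\eta)$, where $\xi$ selects entries of the active blocks and $\eta$ selects entries of the inactive ones. Write $\xi\sim\xi'$ if, for each $j\in J$, the entries $\xi_j,\xi'_j$ are equal or are both free. Let $U(\xi,\eta)$ be the set of active blocks used by $y(\xi,\eta)$, and put

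$$K(\xi)=\{I\subseteq J:\ I\subseteq U(\xi,\eta)\text{ for some }\eta\}.$$

**Definition 5.** An analysis is *stable* if $U(\xi,\eta)=U(\xi',\eta)$ for all $\eta$ and all $\xi\sim\xi'$. It is *weakly stable* if $K(\xi)=K(\xi')$ for all $\xi\sim\xi'$.

Stability says that exchanging free entries never changes which active blocks are used. Weak stability says that it never changes which active blocks *can* be used together. Neither condition involves the numerical values of the parameters.

### 4.1 The Chan–Darwiche distance

**Theorem 1.** *In a multilinear model, proportional covariation is CD-optimal for an analysis if and only if the analysis is weakly stable.*

*Proof. Sufficiency.* Fix a completion and an atom $y$, and let $I$ be the set of active blocks used by $y$. Write $y=y(\xi,\eta)$. By (1) and (2), we may choose $\xi$ so that $x_{\xi_j}\ge0$ for $j\in J\setminus I$.

Obtain $\xi'\sim\xi$ by replacing each free $\xi_j$, $j\in I$, with a maximizer of $x$ on $F_j$. Since $I\in K(\xi)=K(\xi')$, some $\eta'$ satisfies $I\subseteq U(\xi',\eta')$. Then (2) gives

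$$x(y(\xi',\eta'))\ge\sum_{j\in I}x_{\xi'_j}\ge x^*(y).$$

Thus $\max_y x(y)\ge\max_y x^*(y)$. Reversing the signs gives $\min_y x(y)\le\min_y x^*(y)$.

*Necessity.* Suppose that $K$ is not constant on an equivalence class $C=\prod_{j\in J}C_j$. Each $C_j$ is either $F_j$ or a single varied entry, so it is a nonempty proper subset of $S_j$. Put $K(C)=\bigcup_{\xi'\in C}K(\xi')$. Each $K(\xi')$ is closed under taking subsets. Hence there are $\xi\in C$ and an inclusion-maximal member $I$ of $K(C)$ with $I\notin K(\xi)$.

We first define two vectors $x^*,x$, and then show that they are limits of actual log-ratios. Let $M=n+1$. Put $x^*=0$ on inactive blocks, and on active blocks put

$$x^*_s=\begin{cases}M,&s\in C_j,\ j\in I,\\ 0,&s\in S_j\setminus C_j,\ j\in I,\\ 0,&s\in C_j,\ j\in J\setminus I,\\ -1,&s\in S_j\setminus C_j,\ j\in J\setminus I.\end{cases}$$

Let $x$ agree with $x^*$, except that $x_s=M-1$ for $s\in C_j\setminus\{\xi_j\}$, $j\in I$.

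Since $I\in K(C)$, we have $\max_yx^*(y)=M|I|$. The values $x(y)$ are integers not exceeding $M|I|$. Suppose that $x(y)=M|I|$. Then $y$ uses $\xi_j$ for every $j\in I$, and in any other active block $j$ it can use only an entry of $C_j$. Its set of active blocks therefore belongs to $K(C)$ and contains $I$. By maximality this set equals $I$. It follows that $y=y(\xi,\eta)$ for some $\eta$, which contradicts $I\notin K(\xi)$. Hence $\max_yx(y)\le M|I|-1$.

If $x(y)\ne x^*(y)$, both numbers are at least $M-1-(n-1)>0$. On the other hand, a selection that avoids every $C_j$ yields an atom with $x(y)=x^*(y)\le0$. The two minima therefore coincide, and

$$\max_yx(y)-\min_yx(y)\le\max_yx^*(y)-\min_yx^*(y)-1.\tag{4}$$

Now let $0<\varepsilon<1$. Replace the zeros of $x^*$ by $-\varepsilon$ in the blocks of $I$, and by $\varepsilon$ in the blocks of $J\setminus I$. Call the result $x^{*\varepsilon}$. In each active block it has one positive value on $C_j$ and one negative value elsewhere. We can therefore choose $\theta(C_j)\in(0,1)$ so that $\sum_{s\in S_j}\theta_s\exp(x_s^{*\varepsilon})=1$. As $x^{*\varepsilon}$ is constant on $F_j$, the vector $\theta_s^*=\theta_s\exp(x_s^{*\varepsilon})$ is the proportional completion of the instance $(\theta,\theta^*_V)$.

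If $j\in I$ and $|C_j|\ge2$, then $C_j=F_j$. In such a block take $\theta_{\xi_j}=(1-\varepsilon)\theta(C_j)$. Define another completion by assigning the log-ratio $M-1$ to the entries of $C_j\setminus\{\xi_j\}$, and the log-ratio

$$M+\log\frac{1-\varepsilon/e}{1-\varepsilon}$$

to $\xi_j$. This gives $C_j$ the required mass $e^M\theta(C_j)$. Complete all other blocks proportionally.

As $\varepsilon\to0$, the log-ratios of the two completions tend to $x^*$ and $x$. By (4), the second completion has a strictly smaller CD distance for small $\varepsilon$. ∎

### 4.2 $\phi$-divergences

All non-logarithmic $\phi$-divergences obey the same criterion. Neither smoothness nor strict convexity is required.

**Theorem 2.** *Fix a $\phi$ that is not logarithmic. In a multilinear model, proportional covariation is $\mathcal D_\phi$-optimal for an analysis if and only if the analysis is stable. If in addition $\phi$ is real analytic and the analysis is not stable, then proportional covariation is suboptimal in Lebesgue-almost every instance.*

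*Proof. Sufficiency.* Under stability, $T(y(\xi,\eta))$ is determined by $\eta$ and the equivalence class of $\xi$. When $\omega$ is drawn as in Lemma 2, the law of this pair does not depend on the shares. Lemma 3 applies.

*Necessity.* Equivalent selections are connected by exchanges in one block at a time. If the analysis is not stable, there are therefore $\omega,\omega'$ that differ only in an active block $i$, with $\omega_i=f$ and $\omega'_i=g$ both free, and an active block $j$ used by $y(\omega)$ but not by $y(\omega')$. By (1), $j\neq i$.

Keep all other coordinates fixed, and write $y(s,t)$ for the atom obtained by selecting $s\in S_i$ and $t\in S_j$. By (1), for every $t$ the atom $y(f,t)$ uses $j$ and the atom $y(g,t)$ does not. These two atoms differ, so by (1) both use $i$.

Let $z_1<z_0<z_2$ be points at which $\phi$ is differentiable, and define $q\in(0,1)$ by $qz_1+(1-q)z_2=z_0$. Choose an instance as follows.

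- In block $i$, take $\theta_f=\theta_g$ and $z_0\theta(F_i)<1$. Choose targets with $\tau(V_i)=1-z_0\theta(F_i)$. The free entries then have proportional ratio $z_0$.
- In block $j$, take $\theta(V_j)=q$ and $\tau_v=\theta_vz_1/z_0$. The free entries then have proportional ratio $z_2/z_0$.
- In all other active blocks, take $\tau_v=\theta_v$.

For small $|\delta|$, the vector $\theta^\delta=\theta^*+\delta\theta_f(e_f-e_g)$ is a completion. The ratios $p_{\theta^\delta}(y)/p(y)$ do not depend on the values of $\theta$ outside blocks $i$ and $j$. Let each of those other blocks tend to the point mass at the entry selected by $\omega$. By Lemma 2, $\mathcal D_\phi(p_{\theta^\delta},p)$ tends to $\theta_fG(\delta)$ plus a term independent of $\delta$, where

$$G(\delta)=q\,\phi\Big(\frac{(z_0+\delta)z_1}{z_0}\Big)+(1-q)\,\phi\Big(\frac{(z_0+\delta)z_2}{z_0}\Big)+\phi(z_0-\delta).$$

With $\psi(z)=z\phi'(z)$ we have

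$$z_0G'(0)=q\psi(z_1)+(1-q)\psi(z_2)-\psi(z_0).$$

Suppose that this vanishes for all choices of the three points. Then $\psi(z)=\beta z-\gamma$ wherever $\phi$ is differentiable, for some constants $\beta,\gamma$. A convex function is locally Lipschitz, so integration gives $\phi(z)=\beta(z-1)-\gamma\log z$. Convexity forces $\gamma\geq0$, so $\phi$ is logarithmic, contrary to assumption.

We may therefore choose the three points so that $G'(0)\ne0$, and then a small $\delta$ with $G(\delta)<G(0)$. When the other blocks are close enough to their point masses, $\theta^\delta$ is strictly better than $\theta^*$.

*The analytic case.* The derivative of $\mathcal D_\phi(p_{\theta^\delta},p)$ at $\delta=0$ is a real analytic function of $(\theta,\tau)$ on the convex set of all instances. In the limit above it tends to $\theta_fG'(0)\neq0$, so it is not identically zero. Its zero set thus has measure zero, and outside that set $\theta^*$ is not a minimizer. ∎

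The proof shows that instability requires an atom that uses two active blocks. Analyses of order one are therefore stable, and hence weakly stable. So Theorems 1 and 2 contain both optimality theorems of [8].

### 4.3 Bayesian networks

Call a vertex *active* if its CPT has an active row. Call an active row *flexible* if it has at least two free entries.

**Definition 6.** An ordered pair $(i,l)$ of distinct vertices is a *conflict* if some configuration uses both a free entry of a flexible row of $Y_i$ and an active row of $Y_l$. An edge $i\to l$ is a *conflict edge* if $(i,l)$ is a conflict. Let $\kappa$ be the largest number of conflict edges on a directed path whose vertices are all active.

To detect a conflict, one checks whether an entry and a row agree on the variables they share. Hence $\kappa$ can be computed in time polynomial in the size of the CPTs, without inference in the network.

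**Theorem 3.** *For every analysis of a BN, every instance and every completion,*

$$\mathcal D_{\rm CD}(p^*,p)\le(2\kappa+1)\,\mathcal D_{\rm CD}(\tilde p,p).$$

*Proof.* Put $a=\max_yx(y)$, $b=-\min_yx(y)$ and $D=a+b$. Define the *level* of an active vertex as the largest number of conflict edges on a directed path of active vertices ending there. Along an edge between active vertices the level cannot decrease, and along a conflict edge it increases.

Let $x^i(y)$ be the value of $x$ at the entry of $Y_i$ used by $y$. Let $X_h(y)$ be the sum of $x^i(y)$ over the vertices of level $h$, and define $X^*_h$ from $x^*$ likewise. Then $x(y)=\sum_{h=0}^\kappa X_h(y)$.

We first show that

$$-b\le X_0(y)+\dots+X_h(y)\le a\qquad\text{for all } y,h.\tag{5}$$

Visit the active vertices of level greater than $h$ in topological order. Reset each to a state with $x^i\ge0$ given its current parents, which is possible by (2). None of them is a parent of an active vertex of level at most $h$, so the sum in (5) is unchanged. The final configuration $y'$ satisfies $X_0(y)+\dots+X_h(y)\le x(y')\le a$. The lower bound is symmetric. In particular, $-b\le X_0\le a$, and $|X_h|\le D$ for $h\ge1$.

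Next we show that $\max X^*_h\le\max X_h$. Start from any $y$ and visit the vertices $i$ of level $h$. If the current configuration uses a free entry of a flexible row of $Y_i$, switch $y_i$ to a free entry of that row that maximizes $x$.

If $l$ is a child of $i$ of level $h$, then $(i,l)$ is not a conflict. So $Y_l$ uses an inactive row both before and after the switch. The switch therefore leaves $X^*_h$ unchanged, and changes no term of $X_h$ other than $x^i$. By (2), the final configuration $y'$ satisfies $X^*_h(y)=X^*_h(y')\le X_h(y')$.

It follows that $\max_yx^*(y)\le a+\kappa D$. Symmetrically, $\min_yx^*(y)\ge-b-\kappa D$. Subtracting gives the result. ∎

**Corollary 1.** *Consider an analysis of a BN.*

1. *Proportional covariation is CD-optimal if and only if there is no conflict $(i,l)$ with $l$ a child of $i$.*
2. *For any non-logarithmic $\phi$, it is $\mathcal D_\phi$-optimal if and only if there is no conflict $(i,l)$ with $l$ a descendant of $i$.*

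*Proof.* Sufficiency in 1 is the case $\kappa=0$ of Theorem 3.

For sufficiency in 2, exchange two free entries of a row of $Y_i$ in a selection $\omega$. If $y(\omega)$ does not use this row, nothing changes. Otherwise the rows used can change only at descendants of $i$. By assumption, the rows used there are inactive both before and after the exchange. The analysis is thus stable, and Theorem 2 applies.

For necessity, let $y$ witness a conflict $(i,l)$. It uses a free entry $f$ of a flexible row $\rho$ of $Y_i$, and an active row $\rho'$ of $Y_l$. Let $g\ne f$ be another free entry of $\rho$.

Suppose that $l$ is a child of $i$. Write $y=y(\xi,\eta)$, so that $\{\rho,\rho'\}\in K(\xi)$. Obtain $\xi'$ by selecting $g$ in $\rho$. The row $\rho'$ requires $Y_i$ to be in the state given by $f$, so $\{\rho,\rho'\}\notin K(\xi')$. By Theorem 1, CD optimality fails.

Suppose that $l$ is a descendant of $i$, and take a path $i=i_0\to i_1\to\dots\to i_r=l$. Obtain $y'$ from $y$ by moving $Y_i$ to the state given by $g$ and changing the states of all of $Y_{i_1},\dots,Y_{i_{r-1}}$. Both configurations use $\rho$. At every vertex other than $i$, they use either different rows or the same entry of the same row. Hence $y=y(\omega)$ and $y'=y(\omega')$ for two selections that differ only by the exchange of $f$ and $g$. The row $\rho'$ is used by $y$ but not by $y'$. The analysis is not stable, and Theorem 2 applies. ∎

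**Example 2.** In the chain $Y_1\to Y_2\to Y_3$ with $Y_1$ ternary, vary one entry of $Y_1$ and one entry of $Y_3$. Proportional covariation always minimizes the CD distance, but in almost every instance it fails to minimize the KL divergence.

In a naive Bayes model $\kappa\le1$. Proportional covariation is therefore within a factor three of the smallest CD distance, however many class and feature probabilities are varied.

## 5. Multi-way analyses in general monomial models

### 5.1 The Chan–Darwiche distance

The next bound requires neither multilinearity nor an underlying graph or tree.

**Theorem 4.** *For every analysis of order $d$ of a monomial model, every instance and every completion,*

$$\mathcal D_{\rm CD}(p^*,p)\le(2d-1)\,\mathcal D_{\rm CD}(\tilde p,p).$$

*Proof.* Put $a=\max_yx(y)\ge0$, $b=-\min_yx(y)\ge0$ and $D=a+b$. For $j\in J$, let $M_j=\max_{S_j}x\ge0$, attained at $s_j$. By (2), $x^*\le M_j$ on $S_j$. Fix an atom $y$ whose set $I$ of active blocks is nonempty.

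*Every $j\in I$ has $M_j\le D$.* Since $e^{-b}p\le\tilde p\le e^ap$, Lemma 1 gives, for $s\in S_j$,

$$\frac{\tilde\theta_s}{\theta_s}=\frac{E_{\tilde\theta}\,\alpha_{\cdot,s}}{E_\theta\,\alpha_{\cdot,s}}\cdot\frac{E_\theta N_j}{E_{\tilde\theta}N_j}\in[e^{-D},e^D].$$

All four expectations are positive, by Lemma 1 and because $y$ uses block $j$.

*Some $j\in I$ has $M_j\le a$.* Obtain $\theta'\in\overline\Theta$ from $\theta$ by replacing each block $j\in J\setminus I$ with the point mass at $s_j$. Obtain $\theta''$ by making this replacement for all $j\in J$. Let $A$ be the set of atoms that use no block of $I$.

The vectors $\theta'$ and $\theta''$ differ only in the blocks of $I$, so $p_{\theta''}(A)=p_{\theta'}(A)$. This probability is less than one, because $y\notin A$ and $p_{\theta'}(y)>0$. Hence some atom $y'\notin A$ has $p_{\theta''}(y')>0$. In active blocks, $y'$ uses only the entries $s_j$. Therefore

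$$a\ge x(y')=\sum_{j\in J}N_j(y')M_j.$$

All terms are nonnegative, and $N_j(y')\ge1$ for some $j\in I$. This proves the claim.

The atom $y$ has at most $d$ factors from active blocks, counted with multiplicity. The two claims give

$$x^*(y)\le\sum_{j\in I}N_j(y)M_j\le a+(d-1)D.$$

If $y$ uses no active block, then $x^*(y)=0$ and the same bound holds. The argument with minima in place of maxima gives $x^*(y)\ge-b-(d-1)D$. Subtracting gives the result. ∎

Call a covariation scheme *local* if it completes each active block using only the original and target values of that block. Its rule may differ from block to block. The proportional, uniform and order-preserving schemes of [8, 10] are of this kind. We consider schemes defined for all instances.

**Theorem 5.** *For every $d\ge1$, every $\varepsilon>0$ and every local scheme, there is an instance of a BN analysis with the following properties. It has order $d$, it has $\kappa=d-1$, and it varies one entry per active row. The distribution $p^\sigma$ produced by the scheme satisfies*

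$$\mathcal D_{\rm CD}(p^\sigma,p)\ge(2d-1-\varepsilon)\log4,$$

*whereas some completion has $\mathcal D_{\rm CD}(\tilde p,p)=\log4$.*

*Proof.* We build a completion whose ratios telescope, as in a Doob transform. Take the complete acyclic graph on $Y_0,Y_1,\dots,Y_d$, in this order, with $Y_0\in\{+,-\}$ and $Y_i\in\{0,1,\dots,R\}$ for $i\geq1$. Rows not specified below are inactive and uniform.

For the sign $+$ put $(A,B)=(\frac12,2)$, and for the sign $-$ put $(A,B)=(2,\frac12)$. We carry out the following construction for each sign. Let

$$\lambda=A+\frac{B-A}{R},\qquad \mu=\frac{\lambda+(R-1)B}{R},\qquad \lambda_0=1,\qquad\lambda_i=\lambda\quad(i\ge1).$$

As $R\to\infty$ we have $\lambda\to A$ and $\mu\to B$. For large $R$, every $\lambda_i$ lies strictly between $A$ and $\mu$. So there are $q_i\in(0,1)$ with

$$q_iA+(1-q_i)\mu=\lambda_{i-1}.\tag{6}$$

We choose states $g_1,\dots,g_d\in[R]$ in turn. Consider the row of $Y_i$ given the sign and $g_1,\dots,g_{i-1}$. Give state $0$ probability $q_i$, and every other state probability $(1-q_i)/R$. Vary the probability of state $0$ to $q_iA/\lambda_{i-1}$.

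By (6), the ratios that the scheme assigns to the $R$ free entries have average $\mu/\lambda_{i-1}$. Choose $g_i$ with ratio at least this average for the sign $+$, and at most this average for the sign $-$. Since the scheme is local, later choices do not affect these ratios.

The atom $(+,g_1,\dots,g_d)$ then has ratio $p^\sigma/p$ at least $\mu^d/\lambda^{d-1}$, which tends to $2^{2d-1}$. The corresponding atom for the sign $-$ has ratio at most a quantity tending to $2^{-(2d-1)}$. This gives the lower bound for large $R$.

Now complete the row of $Y_i$ by giving ratio $\lambda/\lambda_{i-1}$ to $g_i$, and ratio $B/\lambda_{i-1}$ to the other free entries. By (6) this is a completion. The ratios telescope along $g_1,g_2,\dots$, and a configuration that leaves this sequence uses only inactive rows afterwards. Every atom therefore has ratio $A$, $B$ or $\lambda$. These lie in $[\frac12,2]$ and both endpoints occur, so the CD distance is $\log4$.

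Finally, the atoms $(\pm,g_1,\dots,g_d)$ use $d$ active rows. They also witness that every edge of $Y_1\to\dots\to Y_d$ is a conflict edge. So the order is $d$ and $\kappa=d-1$. ∎

The constants in Theorems 3 and 4 are thus best possible. Moreover, **at every order, proportional covariation has the smallest worst-case CD ratio among all local schemes.**

### 5.2 $\phi$-divergences

The *power divergences* are given by $\phi_r(z)=(z^r-1)/(r(r-1))$ for $r\notin\{0,1\}$. Up to constant factors, they include the $\chi^2$ and squared Hellinger divergences.

**Theorem 6.** *Consider an analysis of a monomial model.*

1. *Proportional covariation is KL-optimal if and only if $E_\theta N_j$ does not depend on the shares, for every $j\in J$.*
2. *The following are equivalent: (a) it is optimal for some power divergence; (b) the law of $T$ does not depend on the shares; (c) it is optimal for the CD distance and for every $\phi$-divergence.*

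*Proof.* For $j\in J$ put $u_j=((\theta_v)_{v\in V_j},\theta(F_j))$. Let $\zeta$ collect the inactive parameters. Then $(u,w,\zeta)$ are coordinates on $\Theta$, ranging over a product of open simplices. The completions of an instance have a common $\tilde u$ and $\zeta$, and arbitrary shares. Let $\partial$ be any directional derivative in the shares.

*Part 1.* By Lemma 1, the KL divergence equals

$$\sum_{j\in J}(E_{\tilde\theta}N_j)\,H_j(\tilde\theta),\qquad H_j(\tilde\theta)=\sum_{s\in S_j}\tilde\theta_s\log\frac{\tilde\theta_s}{\theta_s}.$$

If the weights do not depend on the shares, (3) gives optimality.

Conversely, fix $\theta^*\in\Theta$ and $j\in J$. Let $\theta\neq\theta^*$ differ from $\theta^*$ only in $u_j$. Then $\theta^*$ is the proportional completion of $(\theta,\theta^*_V)$. By (3), $\partial H_i(\theta^*)=0$ for all $i\in J$. Also $H_i(\theta^*)=0$ for $i\ne j$, and $H_j(\theta^*)>0$. Optimality therefore forces $\partial E_{\theta^*}N_j=0$. As $\theta^*$ and $j$ were arbitrary, the claim follows.

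*Part 2.* Lemma 3 shows that (b) implies (c), and (c) implies (a). Assume (a) for the exponent $r$. Grouping atoms by the value of $T$ gives $p_\theta(T=t)=C_t(w,\zeta)\,u^t$ for polynomials $C_t$. On $\{T=t\}$ we have $p^*/p=\tilde u^t/u^t$. Stationarity of $\mathcal D_{\phi_r}$ at $\theta^*$ therefore reads

$$\sum_t\partial C_t(w,\zeta)\,h^t=0,\qquad\text{where } h=\tilde u^{\,r}u^{1-r}\text{ entrywise}.\tag{7}$$

Fix $w$ and $\zeta$, and let $u$ and $\tilde u$ vary. Since $r\notin\{0,1\}$, the differential of $(u_j,\tilde u_j)\mapsto\log h_j$ has image $u_j^\perp+\tilde u_j^\perp$. When $u_j\ne\tilde u_j$, these two hyperplanes are distinct and their sum is the whole space. Hence the attainable vectors $h$ contain an open set. The polynomial in (7) vanishes on this set, so all its coefficients $\partial C_t$ vanish. This is (b). ∎

**Example 3.** In a hidden Markov model with a finite horizon, vary emission probabilities only. Given the hidden path, the law of $T$ depends only on the vectors $u_j$. Proportional covariation therefore minimizes the CD distance and every $\phi$-divergence, although the order grows with the horizon.

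**Example 4.** Without multilinearity, the two conditions of Theorem 6 differ. Take an active root block $\{v,f,g\}$ with $v$ varied, an active binary block $j$, and an inactive coin with probability $\zeta$ of heads. After $v$, stop. After $f$, toss the coin once, and on heads draw twice from block $j$. After $g$, toss it twice, and draw once from block $j$ for each head.

Then $E_\theta N_j=2\zeta(\theta_f+\theta_g)$ does not depend on the shares, but $p_\theta(N_j=1)=2\zeta(1-\zeta)\theta_g$ does. Proportional covariation is KL-optimal, and it is optimal for no power divergence.

**Example 5.** Theorem 4 has no analogue for the KL divergence, even at order two. In Example 1, let the row of $Y_2$ be varied from $(\varepsilon,1-\varepsilon)$ to $(\frac12,\frac12)$. The KL divergence $H$ of this row tends to infinity as $\varepsilon\to0$. Proportional covariation gives a divergence of at least $3H/8$. The completion with $\tilde p(Y_1=1)=1/H$ gives at most $1+\log4$.

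## 6. Discussion

The question left open in [8] has a negative answer in general, as Example 1 shows. Theorems 1 and 2 identify exactly the analyses of multilinear models for which the answer is positive. For BNs this can be read from the graph and the positions of the varied entries. In all other cases, Theorems 4 and 5 still justify proportional covariation under the CD distance: its loss is bounded in terms of the order, and a better worst-case guarantee requires coordinating the changes in different blocks.

Two questions remain. For non-multilinear models we have a sharp CD bound and a sufficient condition for CD optimality, but no necessary and sufficient condition. We have also not addressed how to compute the best completion when the proportional one is not optimal.
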